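```latex
\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[margin=2.7cm]{geometry}

\def\P{{\rm P}}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Median bias reduction for lattice data:\\ a sharp threshold for third-order accuracy in mean square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In continuous models, the median modified score of Kenne Pagui, Salvan \& Sartori (2017) gives an estimator whose probability of underestimation is $1/2+O(n^{-3/2})$. We study the error in this probability for a canonical component of a lattice exponential family with a fixed number $d\ge1$ of nuisance parameters. It is governed by a $d\times d$ matrix of third cumulants that measures curvature. Where this matrix is nonsingular, the error is $O(n^{-3/2})$ locally in root mean square over the parameter if and only if $d\ge4$. For $d=1,2,3$ the root mean square has exact order $n^{-(d+2)/4}$, and we find the constant. Under one further nondegeneracy condition, the error at a randomly chosen parameter value has exact order $n^{-7/8}$, $n^{-7/6}$ and $n^{-23/16}$, respectively, and we find its limit distribution, which is that of a series over a random lattice. All the conditions hold for a nonzero common log odds ratio in $d$ two-by-two tables.
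\end{abstract}

\noindent
\emph{Some key words:} Binary regression; Edgeworth expansion; Lattice point problem; Median unbiasedness; Modified score; Nuisance parameter; Random lattice.

\section{Introduction}

Higher-order likelihood methods are derived from Edgeworth expansions for continuous distributions, but many of their applications are to counts. For a lattice statistic the expansion has an additional oscillatory term of order $n^{-1/2}$ (Esseen, 1945; Brown et al., 2002). With a single parameter, this term is as large as the error that the methods are designed to remove.

Median bias reduction is a case in point. Kenne Pagui et al.\ (2017) adjust the score, in the manner of Firth (1993), so that each component of the estimator falls below the true value with probability $1/2+O(n^{-3/2})$. They note that their argument needs continuity and leave the oscillatory terms aside. Their simulations for binary regression nevertheless show very accurate centering. The method has since been developed for generalized linear models (Kosmidis et al., 2020) and for general scalar functions of the parameter (Benussi et al., 2026), and the theory is still confined to the continuous case.

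There are indications that discreteness matters less in multiparameter problems. Decrouez \& Hall (2013) show that the oscillations in sums of lattice means are damped when the sample sizes are suitably incommensurate. Lloyd (2012) discusses the unexpected accuracy of bootstrap $p$-values in discrete models. Dolgopyat \& Fernando (2023) find the order and the limit law of the Edgeworth error for sums of variables with finitely many atoms in general position. The first and last of these works concern linear statistics. By contrast, an estimator falls below the true value when the sufficient statistic lies on one side of a hypersurface, and with nuisance parameters that hypersurface is usually curved.

We determine the effect of this curvature for a canonical component of a lattice exponential family, under random sampling and in fixed dimension. When the curvature is nonsingular, third-order median unbiasedness holds locally in mean square over the parameter exactly when there are at least four nuisance parameters. No continuity correction or randomization is involved. With one, two or three nuisance parameters we obtain the exact asymptotic mean square, which is dominated by rare parameter values. Under a further nondegeneracy condition, we also obtain the smaller order of the error at a typical value, and its limit distribution. All results are statements in mean square or in measure over the parameter. We make no claim about an individual parameter value.

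The problem is a local version of counting lattice points in a convex body of diameter $R$ in $\R^p$, with $n^{-3/2}$ corresponding to a remainder $O(R^{p-2})$. That remainder is known for ellipsoids when $p\ge5$ (Bentkus \& G\"otze, 1997; G\"otze, 2004), while the bounds of Hlawka (1950) and Guo (2012) for general bodies miss it by a power of $R$. Sharp mean square bounds are available when the whole body is translated (Kendall, 1948) or dilated (Iosevich et al., 2002). They do not apply here, because only a cap of diameter $R^{1/2}$ carries probability and the surface changes shape with the parameter. The main new ingredient is a mean square bound for this situation, Lemma~\ref{l:ms} in the Appendix. The passage from that bound to a limit law follows the scheme of Dolgopyat \& Fayad (2014) for ergodic sums over convex bodies.

\section{Median modified score in lattice exponential families}

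\subsection{Model and estimator}

Let $\bar y$ be the mean of $n$ independent observations from
\[
p_{_Y}(y;\theta)\propto\exp(\theta^\T y)\,p_0(y),\qquad y\in\Z^p,
\]
where $\theta$ ranges over the interior $\Theta$ of the natural parameter space. We assume throughout that the differences of points in the support generate $\Z^p$. Write $\theta=(\psi,\lambda)$, with $\psi$ scalar and $\lambda$ of dimension $d=p-1\ge1$.

Let $\mu=(\mu_\psi,\mu_\lambda)$, $i$ and $\nu_{r,s,t}$ be the mean, covariance matrix and third cumulants of one observation. Indices $a,b,c$ refer to components of $\lambda$ and are summed when repeated. Put
\[
\gamma=i_{\lambda\lambda}^{-1}i_{\lambda\psi},\qquad
\kappa=i_{\psi\psi}-i_{\psi\lambda}\gamma,\qquad
C_{ab}=\nu_{\psi,a,b}-\gamma_c\,\nu_{a,b,c}.
\]
Thus $\kappa$ is the variance of the efficient score for $\psi$ in one observation. Let $\kappa_3$ be its third cumulant, and put
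\begin{equation}\label{e:b}
\kappa_1=-\tfrac12\tr(i_{\lambda\lambda}^{-1}C),\qquad
b(\theta)=\{-\kappa_1+\kappa_3/(6\kappa)\}/\kappa .
\end{equation}

In this model, the median modified score equation of Kenne Pagui et al.\ (2017, \S~3) is $\bar y=\mu(\theta)-n^{-1}i(\theta)\mathbf b(\theta)$. The $r$th entry of $\mathbf b$ is (\ref{e:b}) computed with $\theta_r$ as the parameter of interest. By the implicit function theorem, for $\bar y$ in any compact subset of $\mu(\Theta)$ and $n$ large, there is a unique solution near the maximum likelihood estimate. Its first component has the form
\begin{equation}\label{e:F}
\tilde\psi=F(\bar y,1/n),\qquad F\{\mu(\theta),0\}=\psi,\qquad
\frac{\partial F}{\partial\epsilon}\{\mu(\theta),\epsilon\}\Big|_{\epsilon=0}=b(\theta),
\end{equation}
with $F$ smooth. We use nothing else about $\tilde\psi$. In particular, it may be defined arbitrarily when the equation has no solution. The median modified profile score and the explicit correction of Benussi et al.\ (2026) also give estimators of the form (\ref{e:F}). The quantity of interest is the median bias
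\[
\Delta_n(\theta)=\P_\theta(\tilde\psi\le\psi)-1/2 .
\]

\subsection{Curvature}

From $d\mu=i\,d\theta$ we obtain
\begin{equation}\label{e:geom}
d\mu_\psi=\gamma^\T d\mu_\lambda+\kappa\,d\psi .
\end{equation}
A level set of $\psi$ in the mean value space is therefore the graph of a function of $\mu_\lambda$ with gradient $\gamma$. Since $\partial\gamma/\partial\lambda^\T=i_{\lambda\lambda}^{-1}C$, the Hessian of this function is
\[
Q=i_{\lambda\lambda}^{-1}\,C\,i_{\lambda\lambda}^{-1}.
\]
The rank of $C$ is thus the number of nonzero principal curvatures of the level set. Where $C$ is nonsingular, $(\psi,\gamma)$ are local coordinates on $\Theta$. Because $C$ is analytic, a lower bound on its rank at one point holds almost everywhere.

\begin{example}\label{x:tables}
Common odds ratio in $2\times2$ tables. For $a=1,\dots,d$ and $j=1,2$, consider independent binomial counts with indices $nm_{aj}$, where the $m_{aj}$ are fixed positive integers. The probabilities $\pi_{a1}$ and $\pi_{a2}$ have logits $\lambda_a+\psi$ and $\lambda_a$. With $w_{aj}=m_{aj}\pi_{aj}(1-\pi_{aj})$ and $\kappa^{(a)}=w_{a1}w_{a2}/(w_{a1}+w_{a2})$,
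\[
\gamma_a=\frac{w_{a1}}{w_{a1}+w_{a2}},\qquad
\kappa=\sum_{a=1}^d\kappa^{(a)},\qquad
C=\operatorname{diag}\{2\kappa^{(a)}(\pi_{a2}-\pi_{a1})\}.
\]
Hence $C$ is nonsingular exactly when $\psi\ne0$.
\end{example}

\begin{example}
Logistic regression. Suppose that $n$ binary responses are observed at each of finitely many design points $(x_j,z_j)\in\Z\times\Z^d$ that generate $\Z^p$, and that $\pi_j$ has logit $\psi x_j+\lambda^\T z_j$. Then
\[
C=\sum_j\pi_j(1-\pi_j)(1-2\pi_j)(x_j-\gamma^\T z_j)\,z_jz_j^\T .
\]
For Poisson log-linear regression, $\pi_j(1-\pi_j)(1-2\pi_j)$ is replaced by the $j$th mean.
\end{example}

\section{Median bias in mean square}

\subsection{Four or more nuisance parameters}

A rough count suggests what to expect. The boundary of the event $\tilde\psi\le\psi$ passes near about $n^{d/2}$ sample points of appreciable probability, each of mass about $n^{-(d+1)/2}$. If their contributions had independent signs, the total would be of order $n^{-(d+2)/4}$, which equals $n^{-3/2}$ when $d=4$. The signs are not independent, but the following theorem shows that this much cancellation does occur. Proofs are in the Appendix.

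\begin{theorem}\label{t:four}
If $C$ has rank at least four at every point of a compact set $E\subset\Theta$, then
\[
\Big\{\int_E\Delta_n(\theta)^2\,d\theta\Big\}^{1/2}=O(n^{-3/2}).
\]
\end{theorem}

In particular, the set of $\theta\in E$ at which $|\Delta_n(\theta)|>tn^{-3/2}$ has measure $O(t^{-2})$, uniformly in $n$.

\subsection{At most three nuisance parameters}

The number four in Theorem~\ref{t:four} cannot be lowered.

\begin{theorem}\label{t:three}
Let $1\le d\le3$. Let $\omega$ be smooth, with compact support in an open set on which $C$ is nonsingular and $(\psi,\gamma)$ are coordinates. Then
\begin{equation}\label{e:const}
n^{(d+2)/2}\int\Delta_n^2\,\omega\,d\psi\,d\gamma\ \longrightarrow\
\frac1{4\pi^3(4\pi)^{d/2}}\sum_{k=1}^\infty\frac1{k^{d+2}}\sum_{m\in\Z^d}
\int\frac{\omega}{\kappa\,(\det i_{\lambda\lambda})^{1/2}}\bigg|_{\gamma=m/k}d\psi .
\end{equation}
Consequently, if $C$ is nonsingular on a compact set $E\subset\Theta$ with nonempty interior, then $(\int_E\Delta_n^2\,d\theta)^{1/2}$ has exact order $n^{-(d+2)/4}$.
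\end{theorem}

Thus, under nonsingular curvature, third-order accuracy in mean square holds if and only if $d\ge4$. Formula (\ref{e:const}) also locates the error. For $d\le3$ the squared median bias concentrates near the parameter values at which the regression coefficient $\gamma$ of the efficient score is rational.

\section{Median bias at a typical parameter value}

Since the mean square is dominated by a small set, third-order accuracy might still hold at most parameter values when $d\le3$. We show that it does not, under the following condition:
\begin{equation}\label{e:indep}
\text{for some $\psi$, the functions $1,\gamma_1,\dots,\gamma_d,\kappa$ of $\lambda$ are linearly independent.}
\end{equation}
This prevents the level sets of $\psi$ in the mean value space from being translates of one another.

Let $\Lambda$ be a random lattice in $\R^p$ whose law is the invariant probability measure on $SL_p(\R)/SL_p(\Z)$. Write its points as $x=(x_0,x')\in\R\times\R^d$. A nonzero lattice point is primitive if it is not a multiple of a shorter one. Given $\Lambda$, attach independent uniform variables $U_x$ on $(0,1)$ to the primitive points with $x_0>0$. For an integer $\sigma$, define
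\begin{equation}\label{e:Z}
Z_\sigma=\sum_{\substack{x\in\Lambda\ {\rm primitive}\\ x_0>0}}
\frac{\exp\{-|x'|^2/(2x_0^2)\}}{x_0^{(p+1)/2}}\,\varrho_\sigma(U_x),\qquad
\varrho_\sigma(u)=\sum_{j=1}^\infty\frac{\sin(2\pi ju+\pi\sigma/4)}{j^{(p+1)/2}} .
\end{equation}
Let $\sigma(\theta)$ be the number of positive eigenvalues of $C$ minus the number of negative ones, and put
\[
\varsigma(\theta)=\frac{|\det C|^{1/(2p)}}{\pi(2\pi)^{p/2}\,\kappa^{1/2}\,(\det i_{\lambda\lambda})^{(p+3)/(4p)}} .
\]

\begin{theorem}\label{t:law}
Let $1\le d\le3$. Suppose that $\det C$ is not identically zero and that (\ref{e:indep}) holds. If $\theta$ is drawn from any probability density on $\Theta$, then
\[
n^{(p^2+2p-1)/(4p)}\,\Delta_n(\theta)\ \longrightarrow\ \varsigma(\theta)\,Z_{\sigma(\theta)}
\]
in distribution, jointly with $\theta$, where $\Lambda$ and the $U_x$ are independent of $\theta$. The series (\ref{e:Z}) converges almost surely and its distribution has no atoms.
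\end{theorem}

The exponent is below $3/2$ in all three cases, so $n^{3/2}|\Delta_n(\theta)|\to\infty$ in probability. The model enters the limit only through a scale factor and the signature of $C$. Table~\ref{tab} collects the rates.

\begin{table}[ht]\centering
\caption{Order of the median bias under nonsingular curvature. For $d\le3$ the orders are exact, and the second row also assumes (\ref{e:indep})}\label{tab}
\smallskip
\begin{tabular}{lcccc}
 & $d=1$ & $d=2$ & $d=3$ & $d\ge4$\\
Root mean square & $n^{-3/4}$ & $n^{-1}$ & $n^{-5/4}$ & $O(n^{-3/2})$\\
At a random $\theta$ & $n^{-7/8}$ & $n^{-7/6}$ & $n^{-23/16}$ & $O_p(n^{-3/2})$
\end{tabular}
\end{table}

The maximum likelihood estimator and the estimator of Firth (1993) have the form (\ref{e:F}) with another smooth function $b^\dagger$ in place of $b$. The value of $b$ matters only in (\ref{e:smooth}) below. For these estimators, the three theorems therefore apply to $\Delta_n-\{\kappa/(2\pi n)\}^{1/2}(b-b^\dagger)$. Their median bias thus remains of order $n^{-1/2}$ on sets where $b^\dagger\ne b$. With nonsingular curvature, a single nuisance parameter is enough for the median modification to improve the order in mean square.

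\begin{example}
Common odds ratio (continued). Condition (\ref{e:indep}) holds in Example~\ref{x:tables} at every $\psi\ne0$. Indeed, a relation $c_0+\sum_ac_a\gamma_a+c\kappa=0$ forces $c_a\gamma_a+c\kappa^{(a)}$ to be constant in $\lambda_a$, for each $a$ separately. As $\lambda_a\to\pm\infty$, $\kappa^{(a)}$ tends to zero and $\gamma_a$ has two different limits. Hence $c_a=0$, and then $c=c_0=0$. For a nonzero log odds ratio, the typical median bias is therefore of order $n^{-7/8}$ in a single table. Four tables are necessary and sufficient for third-order accuracy, both locally in mean square and in probability.
\end{example}

\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

\subsection*{Notation}

Put $N=n^{1/2}$, $e(x)=\exp(2\pi\ii x)$ and $\hat f(\tau)=\int f(x)e(-\tau x)\,dx$. The spectrum of $f$ is the support of $\hat f$. Vectors in $\R^p$ are split as $x=(x_0,x')$, and $v\in\Z^p$ is written $v=(k,m)$. The relation $\lesssim$ means inequality up to a constant factor. The letter $A$ denotes an arbitrarily large exponent that may change from line to line. We write $O_{\mathcal S}(\delta)$ for a function each of whose Schwartz seminorms is $O(\delta)$.

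It suffices to work locally. Let $\mu=\mu(\theta)$ range over a small closed ball $\mathcal B$. Fix a smooth function $0\le\eta\le1$ that equals one near $\mathcal B$ and has compact support in a slightly larger open ball $\mathcal U$. Estimates are uniform on $\mathcal B$, for $n$ large. Write $F$ for $F(\cdot,1/n)$ and put $G(x)=nF(x/n)$.

Let $W=\varphi\,(1+P_1/N+P_2/N^2)$ be the Edgeworth density of $N(\bar y-\mu)$. Here $\varphi$ is the normal density with covariance $i$, $P_1$ is an odd polynomial, and $P_2$ is an even polynomial with $\int\varphi P_2=0$. Define
\[
g(x)=N^{-p}\,W\{(x-n\mu)/N\}\,\eta(x/n),\qquad
D(f)=\sum_{t\in\Z^p}g(t)\,f\{G(t)-n\psi\},
\]
and
\[
w(z)=\varphi(\gamma^\T z,z)=(2\pi)^{-p/2}(\kappa\det i_{\lambda\lambda})^{-1/2}\exp(-z^\T i_{\lambda\lambda}^{-1}z/2).
\]
Fix a smooth even function $0\le\chi\le1$, equal to one on $[-1/2,1/2]$ and supported in $[-1,1]$.

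\subsection*{The oscillatory term}

\begin{lemma}\label{l:red}
There are a constant $0<c<\inf_{\mathcal B}\kappa$ and fixed smooth functions $\chi_\pm$, supported in $[-1,1]$ and with $\chi_\pm(0)=1$, such that
\[
D(f_-)-O(N^{-3})\le\Delta_n\le D(f_+)+O(N^{-3}),\qquad
\hat f_\pm(\tau)=-\frac{\{1-\chi(\tau/c)\}\chi_\pm(\tau/n)}{2\pi\ii\tau}.
\]
\end{lemma}

\begin{proof}
Let $S$ be the indicator of $(-\infty,0]$. Its convolution with the inverse transform of $\chi$ differs from $S$ by a bounded, rapidly decreasing function. This difference is dominated by a Schwartz function with spectrum in $[-1,1]$: convolve the local supremum of its modulus with a suitable nonnegative kernel having that spectrum. Add and subtract the dominating function, and rescale by $n$. This gives bounded functions $S_-\le S\le S_+$ with $\int|S_\pm-S|\lesssim1/n$, whose transforms away from zero have the form $-\chi_\pm(\tau/n)/(2\pi\ii\tau)$.

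By the local Edgeworth expansion for lattice distributions (Bhattacharya \& Rao, 1976, Theorem 22.1),
\[
\sum_{t\in\Z^p}\big|\P_\theta(n\bar y=t)-N^{-p}W\{(t-n\mu)/N\}\big|=O(N^{-3}).
\]
This is uniform on $\mathcal B$, because the moments and $i^{-1}$ are bounded there, and the modulus of the characteristic function is bounded away from one outside any neighbourhood of $2\pi\Z^p$. Also, $\eta(\bar y)\ne1$ has exponentially small probability. Hence $\P_\theta(\tilde\psi\le\psi)$ lies between $D(S_-)$ and $D(S_+)$, up to $O(N^{-3})$.

For smooth $f$, Poisson summation gives $D(f)=\sum_{v\in\Z^p}I_v(f)$, where
\[
I_v(f)=\int g(x)f\{G(x)-n\psi\}\,e(-v^\T x)\,dx .
\]
We first evaluate $I_0(S)$. In the variable $z=(x-n\mu)/N$, by (\ref{e:F}) and (\ref{e:geom}), the inequality $G\le n\psi$ reads
\[
z_0-\gamma^\T z'\le N^{-1}(z'^\T Qz'/2-b\kappa)+N^{-2}q(z')+O\{N^{-3}(1+|z'|^4)\},
\]
with $q$ an odd polynomial. The half-space $z_0\le\gamma^\T z'$ has $W$-measure $1/2+N^{-1}(2\pi\kappa)^{-1/2}\kappa_3/(6\kappa)$. Expand the integral over the remaining layer in powers of $1/N$. Under $\varphi$, the variable $z_0-\gamma^\T z'$ is independent of $z'$ and has variance $\kappa$, and $z'^\T Qz'/2$ has mean $-\kappa_1$. The coefficient of $N^{-2}$ is the integral of an odd function of $z'$. Thus, by (\ref{e:b}),
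\begin{equation}\label{e:smooth}
I_0(S)=\frac12+\frac{\kappa_3/(6\kappa)-\kappa_1-b\kappa}{N(2\pi\kappa)^{1/2}}+O(N^{-3})=\frac12+O(N^{-3}).
\end{equation}
The same holds for $I_0(S_\pm)$, since the image of $|g(x)|\,dx$ under $G$ has density $O(1/N)$.

Next, $G(n\mu+Nz)-n\psi$ differs from $N(z_0-\gamma^\T z')/\kappa$ by a function whose derivatives are $O(1+|z|)$. Integration by parts gives
\begin{equation}\label{e:nonstat}
|I_v\{e(\tau\,\cdot)\}|\lesssim\Big\{1+\frac{N\,|\tau(1,-\gamma)/\kappa-v|}{1+|\tau|}\Big\}^{-A}.
\end{equation}
The derivative in $\tau$ obeys the same bound with an extra factor $N$. It follows that $I_0(f_\pm)=O(N^{-A})$. The function $S_\pm-f_\pm$ is a bounded constant plus an integral of $\{e(\tau x)-1\}/\tau$ over $|\tau|\le c$ against a bounded density. For $c$ small, (\ref{e:nonstat}) therefore gives $\sum_{v\ne0}I_v(S_\pm-f_\pm)=O(N^{-A})$. Hence $D(S_\pm)=I_0(S_\pm)+D(f_\pm)+O(N^{-A})$.
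\end{proof}

For $1\le K_1\le N$, split $f_\pm=f_\pm^{\rm low}+f_\pm^{\rm high}$, where $f_\pm^{\rm low}$ has transform $\chi(\tau/K_1)\hat f_\pm(\tau)$.

\begin{lemma}\label{l:low}
Write $\zeta=m+k\gamma$. Up to an error $O(N^{-A})$,
\begin{equation}\label{e:low}
D(f_\pm^{\rm low})=-\sum_{0<|k|\lesssim K_1}\ \sum_{m\in\Z^d}\frac{e(kb\kappa-nv^\T\mu)}{2\pi\ii kN}
\int\Big\{\chi\Big(\frac{k\kappa}{K_1}\Big)w(z)+O_{\mathcal S}\Big(\frac{|k|}N\Big)\Big\}\,
e\Big(-N\zeta^\T z-\frac k2z^\T Qz\Big)dz .
\end{equation}
\end{lemma}

\begin{proof}
A smooth dyadic partition of the spectrum splits $f^{\rm low}_\pm$ into pieces $f(x)=f_0(Kx)$, with $1\lesssim K\lesssim K_1$. Each $f_0$ is $O_{\mathcal S}(1)$ and has spectrum in $1/2\le|\tau|\le2$. By (\ref{e:nonstat}), the $v$ with $|k|\kappa\notin[K/4,4K]$ contribute $O(N^{-A})$ to $D(f)$.

For the remaining $v$, change variables to $z=(x'-n\mu_\lambda)/N$ and $y=K\{G(x)-n\psi\}$. By (\ref{e:F}) and (\ref{e:geom}),
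\[
x_0=n\mu_\psi+N\gamma^\T z+z^\T Qz/2+\kappa y/K-b\kappa+r(z,y),
\]
where $r$ and its derivatives are $O\{N^{-1}(1+|z|+|y|)^3\}$ on the support of $g$. Absorb $e(-kr)$ and the Jacobian into the amplitude, to get
\[
I_v(f)=\frac{e(kb\kappa-nv^\T\mu)}{NK}\iint\{\kappa\,w(z)f_0(y)+O_{\mathcal S}(K/N)\}\,
e\Big(-N\zeta^\T z-\frac k2z^\T Qz-\frac{k\kappa y}K\Big)dz\,dy .
\]
In the main term, the integral over $y$ divided by $K$ is $\kappa\hat f(k\kappa)w(z)$. Each $k$ occurs in $O(1)$ pieces. Sum over the pieces, using $\chi(k\kappa/c)=0$ and $\chi_\pm(k\kappa/n)=1+O(|k|/n)$.
\end{proof}

\subsection*{A counting lemma}

We use the following consequence of an inequality of Blichfeldt (1921).
\begin{itemize}
\item[(B)] Consider a cylinder in $\R^q$ centred at the origin, of length $X$ and radius $\rho\lesssim X$. Either its integer points lie on one line, or there are $O\{X(\rho+\rho^{q-1})\}$ of them.
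\end{itemize}
Indeed, suppose that the points span a subspace of dimension $l\ge2$. Let $V$ be the volume of their convex hull divided by the covolume of the integer lattice in that subspace. Blichfeldt's inequality bounds their number by $l!V+l$. Since $l!V\ge1$ and the covolume is at least one, this is $O(X\rho^{l-1})$.

Let $\xi(u)\in\R^d$ and the $d\times d$ matrix $B(u)$ be smooth on $\mathcal U$, bounded together with their derivatives and with $B^{-1}$. Assume that the $d$ singular values of the derivative of $\xi$ are bounded away from zero, and that the image of Lebesgue measure under $\xi$ has bounded density. For $v=(k,m)$ put
\[
P_uv=m+k\xi(u),\qquad T_uv=\{B(u)^\T\}^{-1}P_uv .
\]
Let $1\le H\lesssim N$, $1/H\lesssim\alpha\le1$ and $M=N(\alpha/H)^{1/2}$, so that $1\lesssim M\le N$. For $y\in\R^d$, let $J(y)$ be the set of primitive $j\in\Z^d$ with
\[
|j|\lesssim1+|y|/\alpha,\qquad \dist(y,\R j)\lesssim1/H,
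\]
for some fixed implied constants. Put $\Omega(y)=\sum_{j\in J(y)}|j|^{-1}$.

\begin{lemma}\label{l:count}
We have
\[
\int_{\mathcal U}\ \sum_{0<|v|\lesssim M}\Omega(T_uv)\,du\lesssim M^{d-1}Y,\qquad
Y=\begin{cases}M^2,&d=1,2,\\ (N/H)^{(d+1)/2},&d\ge3.\end{cases}
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a pointwise bound.} For $X\ge1$ and $R\lesssim\alpha$,
\begin{equation}\label{e:lines}
\sum\big\{|j|^{-1}:\ j\text{ primitive},\ X\le|j|\lesssim1+|y|/\alpha,\ \dist(y,\R j)\lesssim R\big\}\lesssim\frac1X+\frac R\alpha .
\end{equation}
If $|y|\le\alpha$, there are $O(1)$ terms. Otherwise, the $j$ of length comparable to $X'$ lie within distance $O(X'R/|y|)=O(1)$ of $\R y$. By (B) there are $O(1+X'^2R/|y|)$ of them, and summation over dyadic $X'$ gives (\ref{e:lines}). With $X=1$ and $R=1/H$ we obtain $\Omega\lesssim1$. This proves the lemma for $d\le2$.

Now let $d\ge3$, and let $\bar v$ be the primitive vector of which $v$ is a positive multiple. Split $\Omega(T_uv)=\Omega_1+\Omega_2$, where $\Omega_1$ contains the terms with $|j|\ge|\bar v|$.

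\emph{Step 2: the sum of $\Omega_1$.} Cover $\mathcal U$, with bounded overlap, by balls of radius $r=N^{-3/4}$. On a ball with centre $u_*$,
\[
T_uv=T_{u_*}v+\dot T(v)(u-u_*)+O(1/H),
\]
because $MH\lesssim N^{3/2}=r^{-2}$. The $d\times p$ matrix $\dot T(v)$ is linear in $v$. Let $s(v)$ be its second largest singular value. We claim that the average of $\Omega_1$ over the ball is
\begin{equation}\label{e:avg}
\lesssim\frac1{|\bar v|}\min\Big\{1,\frac1{Hr\,s(v)}\Big\}+\frac1{H\alpha}.
\end{equation}
If $rs(v)\le1/H$, this follows from (\ref{e:lines}). Otherwise put $R=\min\{rs(v),\alpha\}\gtrsim1/H$. Replace $T_uv$ by its linear approximation, which only changes the constants in $J$. Enlarge the ball to a cube aligned with the right singular vectors of $\dot T(v)$. The linear approximation is then distributed as a mixture of uniform laws on planar rectangles with both sides comparable to $R$. On a rectangle with centre $y$, a given $j$ contributes on a fraction $O\{1/(HR)\}$ of the area. It contributes only if it is counted in (\ref{e:lines}) with $X=|\bar v|$. The average is therefore $\lesssim(HR)^{-1}(1/|\bar v|+R/\alpha)$, which gives (\ref{e:avg}).

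We next show that $s(v)$ is seldom small:
\begin{equation}\label{e:small}
\#\{v\in\Z^p:\ |v|\le X,\ s(v)\le t\}\lesssim X^d(1+t),\qquad X\ge1 .
\end{equation}
Let $v_*=(1,-\xi(u_*))$. Then $P_uv_*=\xi(u)-\xi(u_*)$, so the $d$ singular values of $\dot T(v_*)$ are $\gtrsim1$. Group the $v$ according to the unit cube of $\R^d$ that contains $P_{u_*}v$. There are $O(X^d)$ groups. Two members $v,\tilde v$ of a group satisfy $v-\tilde v=(k-\tilde k)v_*+O(1)$. By Weyl's inequality, the third singular value of $\dot T(v-\tilde v)$ is at most $s(v)+s(\tilde v)\le2t$. As $d\ge3$, this forces $|k-\tilde k|\lesssim1+t$, and (\ref{e:small}) follows.

By (\ref{e:small}), the sum of $\min[1,1/\{Hr\,s(\bar v)\}]$ over $|\bar v|\le X\lesssim N$ is
\[
\lesssim X^d\{1+(\log N)/(Hr)\}\lesssim X^dN/H .
\]
Each $\bar v$ has $O(M/|\bar v|)$ multiples $v$, and $s(v)\ge s(\bar v)$. The sum of (\ref{e:avg}) over $v$ is therefore
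\[
\lesssim\sum_{X\lesssim M\ {\rm dyadic}}MX^{d-2}\frac NH+\frac{M^{d+1}}{H\alpha}
\lesssim M^{d-1}\Big(\frac NH\Big)^2\lesssim M^{d-1}Y .
\]

\emph{Step 3: the sum of $\Omega_2$.} Fix $u$. For primitive $j$ with $|j|\lesssim M$, let $n_j$ be the number of $v$ with $0<|v|\lesssim M$, $|\bar v|>|j|$ and $j\in J(T_uv)$. Let $\pi_j$ be the number of linearly independent ordered pairs among these $v$. A line through the origin contains $O(M/|j|)$ of them, so $n_j\lesssim M/|j|+\pi_j^{1/2}$. Each pair counted by $\pi_j$ satisfies
\begin{equation}\label{e:wedge}
|P_uv\wedge P_u\tilde v|\lesssim M/H .
\end{equation}
Let $\Pi(u)$ be the number of independent pairs of length $O(M)$ that satisfy (\ref{e:wedge}). Since $\Omega\lesssim1$, we have $\sum_j\pi_j/|j|\lesssim\Pi(u)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{e:om2}
\sum_v\Omega_2=\sum_j\frac{n_j}{|j|}\lesssim M^{d-1}+\{M^{d-1}\,\Pi(u)\}^{1/2}.
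\end{equation}

Now $P_uv\wedge P_u\tilde v=m\wedge\tilde m+\xi(u)\wedge\ell$, with $\ell=k\tilde m-\tilde km$. The components of $v\wedge\tilde v$ are those of $m\wedge\tilde m$ and of $\ell$. Suppose that $|v\wedge\tilde v|$ exceeds a large multiple of $M/H$. Then (\ref{e:wedge}) forces $|\ell|\gtrsim|v\wedge\tilde v|$ and confines $\xi(u)$ to a tube of radius $O\{M/(H|\ell|)\}$. In all cases, therefore, (\ref{e:wedge}) holds on a set of $u$ of measure $\lesssim(M/H)^{d-1}|v\wedge\tilde v|^{1-d}$.

For fixed $v$, (B) shows that $O[M\{X/|v|+(X/|v|)^d\}]$ vectors $\tilde v$ have $0<|v\wedge\tilde v|\le X$, where $1\le X\lesssim M|v|$. Summing over dyadic $X$,
\[
\int_{\mathcal U}\Pi(u)\,du\lesssim\Big(\frac MH\Big)^{d-1}\sum_{0<|v|\lesssim M}\Big(\frac M{|v|}+\frac{M^2}{|v|^{d-1}}\Big)
\lesssim M^{d-1}\,\frac{M^{d+1}}{H^{d-1}} .
\]
Finally $M\le NH^{-1/2}$ and $d-1\ge(d+1)/2$, so $M^{d+1}/H^{d-1}\le(N/H)^{d+1}=Y^2$. Integrating (\ref{e:om2}) completes the proof.
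\end{proof}

\subsection*{The mean square bound}

\begin{lemma}\label{l:ms}
Let $K_1\ge1$, and let $f$ be a Schwartz function with spectrum in $K_1\lesssim|\tau|\le n$ and $|\hat f(\tau)|\lesssim1/|\tau|$. If $d\le3$ and $C$ is nonsingular at the centre of $\mathcal B$, then, for $\mathcal U$ small enough,
\[
\int_{\mathcal B}|D(f)|^2d\mu\lesssim N^{-d-2}\Big(\frac1{K_1}+\frac{\log N}N\Big).
\]
If instead $C$ has rank at least four there, the integral is $O(N^{-6})$.
\end{lemma}

\begin{proof}
Assume first that $C$ is nonsingular, with $d$ arbitrary. Put $\xi=-(\partial F/\partial u')/(\partial F/\partial u_0)$, the slope of the level sets of $F$. On their tangent vectors $(\xi^\T h',h')$, the form $F''$ equals $-\partial F/\partial u_0$ times the Hessian of the graph. That Hessian is close to $Q$. Hence the $p\times d$ matrix of the map $h'\mapsto F''(u)(\xi^\T h',h')$ has rank $d$, and
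\begin{equation}\label{e:nondeg}
|h^\T\nabla F(u)|+|F''(u)h|\gtrsim|h|,\qquad h\in\R^p .
\end{equation}
For $\mathcal U$ small, a fixed set of $d$ rows of this matrix gives a matrix $B(u)$ such that $\xi$ and $B$ satisfy the assumptions of Lemma~\ref{l:count}.

\emph{Step 1: reduction to pairs of points.} Take a smooth $\beta\ge0$ with integral one and support in $[-1,1]^p$. Insert $1=\int\beta(t/N-a)\,da$ in $D(f)$. On the support of $\beta(\cdot-a)$, expand
\[
W(x-N\mu)=\sum_{\ell\in\Z^p}c_{a\ell}(\mu)\,e(\ell^\T x/4),\qquad
|c_{a\ell}(\mu)|\lesssim(1+|a-N\mu|+|\ell|)^{-A}.
\]
Then $D(f)=\int\sum_\ell c_{a\ell}(\mu)D_{a\ell}(n\psi)\,da$, where
\[
D_{a\ell}(y)=N^{-p}\sum_t\beta(t/N-a)\,\eta(t/n)\,e\{\ell^\T t/(4N)\}\,f\{G(t)-y\}.
\]
Apply the Cauchy--Schwarz inequality with weights $|c_{a\ell}|$. Integration over $\mu_\psi$ gives a factor $1/n$, since $\partial\psi/\partial\mu_\psi\gtrsim1$, and integration over $\mu_\lambda$ gives $N^{-d}$. Thus
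\[
\int_{\mathcal B}|D(f)|^2d\mu\lesssim N^{-d-2}\sup_\ell\iint|D_{a\ell}(y)|^2\,dy\,da .
\]
Use Plancherel's theorem in $y$ and bound $|\hat f(\tau)|^2$ by a multiple of $\sum_KK^{-2}\chi_1(\tau/K)$. Here $K$ is dyadic, $K_1\lesssim K\le n$, and $\chi_1\ge0$ is smooth with support in $1/4\le|\tau|\le4$. Now expand the square. The integral over $a$ depends only on the difference $h$ of the two points, and vanishes unless $|h|\lesssim N$. Hence
\begin{equation}\label{e:pairs}
\int_{\mathcal B}|D(f)|^2d\mu\lesssim N^{-d-2}\sum_KK^{-2}\sum_{h\in\Z^p,\ |h|\lesssim N}|V_K(h)|,
\end{equation}
where
\[
V_K(h)=\frac K{n^p}\sum_t\eta\Big(\frac tn\Big)\eta\Big(\frac{t+h}n\Big)\int\chi_1(z)\,e[Kz\{G(t+h)-G(t)\}]\,dz .
\]
Clearly $V_K(0)\lesssim K$.

\emph{Step 2: Poisson summation in $t$.} Let $H\le|h|<2H$, with $H\ge1$ dyadic, and put
\[
\alpha=K/n,\qquad M=(K/H)^{1/2},\qquad L=n/(KH)^{1/2}=M/\alpha .
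\]
With $u=(t+h/2)/n$, the term of frequency $\ell\in\Z^p$ has phase
\[
\Phi(u,z)=Kzn\{F(u+h/2n)-F(u-h/2n)\}-n\ell^\T u .
\]
Its derivatives of order two and higher are $O(KH)$. On a cube of side a small multiple of $(KH)^{-1/2}$, after rescaling, $\Phi$ is thus linear up to a function with bounded derivatives. A smooth partition into such cubes bounds the oscillatory integral by $\iint\{1+(KH)^{-1/2}|\nabla\Phi|\}^{-A}$. Replacing the central difference by $h^\T\nabla F(u)/n$ changes $\nabla\Phi$ by $O(KH^3/n^2)$, which is $O\{(KH)^{1/2}\}$. Therefore
\begin{equation}\label{e:V}
|V_K(h)|\lesssim K\iint\sum_{\ell\in\Z^p}\big\{1+M|h^\T\nabla F(u)|+L|\alpha zF''(u)h-\ell|\big\}^{-A}du\,dz ,
\end{equation}
with integration over $u\in\mathcal U$ and $1/8\le|z|\le8$.

Suppose that $H\alpha\le c_1$, for a small constant $c_1$. Then $L\ge N$, and the terms with $\ell\ne0$ contribute $O(KN^{-A})$. By (\ref{e:nondeg}), the term $\ell=0$ contributes $O\{K(KH)^{-A}\}$. All such $h$ together contribute $O(K)$ to the inner sum in (\ref{e:pairs}).

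\emph{Step 3: Poisson summation in $h$.} Let $H\alpha>c_1$, so that $L\ge M\gtrsim1$. We have $|h^\T\nabla F|\asymp|h_0-\xi^\T h'|$ and $L\alpha=M$. In the last term in braces in (\ref{e:V}) we may therefore replace $h$ by $(\xi^\T h',h')$. Sum out the coordinate of $\ell$ that does not belong to the rows of $B$. The sum over $h$ of the integrand is then at most a multiple of
\[
\sum_{h'\in\Z^d}\phi_d(h'/H)\sum_{h_0\in\Z}\phi_1\{M(h_0-\xi^\T h')\}\sum_{\ell\in\Z^d}\phi_d\{L(\alpha zBh'-\ell)\}.
\]
Here $\phi_q$ is an integrable majorant of $(1+|x|)^{-A}$ on $\R^q$ with spectrum in the unit ball, obtained by convolution with a nonnegative kernel. Apply Poisson summation to the two inner sums, and then to the outer one. The result is
\[
\lesssim\frac{H^d}{ML^d}\ \#\{(j,k,m):\ |j|\le L,\ |k|\le M,\ |\alpha zB^\T j-k\xi-m|\le1/H\}.
\]
For each triple counted, $v=(k,m)$ satisfies $|v|\lesssim M$ and $|\alpha zj-T_uv|\lesssim1/H$.

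Integrate this count over $u$ and $z$. The triples with $v=0$ contribute $O(1)$, because then $|j|\lesssim1/(H\alpha)\lesssim1$. Those with $j=0$ contribute $O(1+MH^{-d})$, because $\xi$ has bounded density. In the remaining case, fix $u$ and $v$, and put $y=T_uv$. A given $j$ is counted on a set of $z$ of measure $O\{1/(H\alpha|j|)\}$. It is counted only if it is a multiple of an element of $J(y)$ and
\[
|y|/(8\alpha)-O(1)\le|j|\le8|y|/\alpha+O(1).
\]
Over the multiples of a primitive $\bar\jmath$ in this range, the sum of $1/|j|$ is $O(1/|\bar\jmath|)$. The integral over $z$ is thus $O\{\Omega(y)/(H\alpha)\}$. By Lemma~\ref{l:count},
\begin{equation}\label{e:three}
\sum_{H\le|h|<2H}|V_K(h)|\lesssim\frac{KH^d}{ML^d}\Big(1+\frac M{H^d}+\frac{M^{d-1}Y}{H\alpha}\Big).
\end{equation}

\emph{Step 4: summation.} The middle term of (\ref{e:three}) is $KL^{-d}$. Its sum over $H$ is $O(K)$, since $L\gtrsim N^{1/2}$. The terms of order $K$ contribute $O(N^{-d-2}/K_1)$ to (\ref{e:pairs}). The first and last terms of (\ref{e:three}) contribute
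\[
N^{-d-3}\Big(\frac HN\Big)^{d+2}(H\alpha)^{(d-3)/2}
\qquad\text{and}\qquad
N^{-6}\Big(\frac HN\Big)^d\alpha^{d-3}\,Y .
\]
These are to be summed over dyadic $H\lesssim N$ and $c_1/H<\alpha\le1$. Using $Y=\alpha N^2/H$ for $d\le2$, the sums have the following orders.
\[
\begin{array}{lcccc}
 & d=1 & d=2 & d=3 & d\ge4\\
\text{first term} & N^{-4} & N^{-5} & N^{-6}\log N & N^{-(d+9)/2}\\
\text{last term} & N^{-4} & N^{-5}\log N & N^{-6}\log N & N^{-6}
\end{array}
\]
This proves the lemma for nonsingular $C$.

\emph{Step 5: singular $C$ of rank $d_1\ge4$.} The symmetric matrix $Q$ has a nonsingular principal submatrix of order $d_1$. Let $t''$ and $\mu''$ denote the other $d-d_1$ nuisance coordinates. Apply the Cauchy--Schwarz inequality to the sum over $t''$, with weights $N^{d_1-d}(1+|t''-n\mu''|/N)^{-A}$, and then fix $t''$ and $\mu''$. Steps 1 to 4 used only that $W=O_{\mathcal S}(1)$, that $\partial\psi/\partial\mu_\psi\gtrsim1$, and that $F$ has bounded derivatives, $\partial F/\partial u_0\gtrsim1$ and level sets with uniformly nonsingular Hessian. These properties hold for the restrictions to the remaining $d_1+1$ coordinates, uniformly in $t''$ and $\mu''$. The bound $O(N^{-6})$ follows.
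\end{proof}

\subsection*{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{t:four}]
Cover $\mu(E)$ by finitely many balls $\mathcal B$. On each, combine Lemma~\ref{l:red} with Lemma~\ref{l:ms}, applied to $f_\pm$ with $K_1=1$.
\end{proof}

Both remaining proofs use the coordinates $(\psi,\gamma)$. Since $v=k(1,-\gamma)+(0,\zeta)$, equation (\ref{e:geom}) gives, at fixed $\gamma$,
\begin{equation}\label{e:dpsi}
\partial(v^\T\mu)/\partial\psi=k\kappa+O(|\zeta|).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:three}]
By a partition of unity we may work in one ball. Fix $K_1$, and let $\Sigma$ be the right side of (\ref{e:low}) without the $O_{\mathcal S}$ terms. For each of the finitely many $k$, the integral in (\ref{e:low}) is a rapidly decreasing function of $N\zeta$. The omitted terms therefore have $L^2$ norm $O(N^{-2-d/2})$. Since $d\le3$, Lemmas~\ref{l:red} and~\ref{l:ms} give
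\[
\limsup_{n\to\infty}N^{d+2}\int_{\mathcal B}|\Delta_n-\Sigma|^2d\mu\lesssim1/K_1 .
\]

Expand $N^{d+2}\int|\Sigma|^2\omega\,d\psi\,d\gamma$ as a sum over pairs $v,\tilde v$. Pairs with $m/k\ne\tilde m/\tilde k$ are negligible, by rapid decay. For the others, replace $\gamma$ by $N\zeta$ as the variable of integration. If $v\ne\tilde v$, then $k\ne\tilde k$. By (\ref{e:dpsi}) and integration by parts, the integral over $\psi$ then tends to zero, and dominated convergence applies. If $v=\tilde v$, Plancherel's theorem gives the limit
\[
\frac1{4\pi^2|k|^{d+2}}\int\chi(k\kappa/K_1)^2\,\omega\,\|w\|_2^2\,\Big|_{\gamma=-m/k}d\psi,\qquad
\|w\|_2^2=\frac{(4\pi)^{-d/2}}{2\pi\kappa\,(\det i_{\lambda\lambda})^{1/2}} .
\]
Only $O(|k|^d)$ values of $m$ contribute. Summing and letting $K_1\to\infty$ proves (\ref{e:const}). The limit is positive for every nonzero $\omega\ge0$, because rational points are dense. This gives the last assertion.
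\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:law}]
\emph{Step 1: the limit variable.} On $x_0>0$, the function $x_0^{-p-1}\exp(-|x'|^2/x_0^2)$ is integrable outside the unit ball. By the mean value theorem of Siegel (1945), the expected sum of a nonnegative function over $\Lambda\setminus\{0\}$ equals its integral. Hence the sum of this function over the points of $\Lambda$ with $x_0>0$ is almost surely finite. Given $\Lambda$, the terms of (\ref{e:Z}) are thus independent and centred, with summable variances. The series converges almost surely and in conditional mean square. The function $\varrho_\sigma$ is a combination of polylogarithms of $e(\pm u)$, so it is analytic and nonconstant on $(0,1)$. Each term of (\ref{e:Z}) therefore has no atoms, and neither has the sum.

\emph{Step 2: a sum over a lattice.} By analyticity, $C$ is nonsingular almost everywhere. Approximating the density in $L^1$, we may assume that $(\psi,\gamma)$ is uniform on a small box in a coordinate neighbourhood. Put
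\[
K_0=N^{d/p},\qquad a_n=NK_0^{(p+1)/2}=n^{(p^2+2p-1)/(4p)},\qquad K_1=K_0/\epsilon ,
\]
with $\epsilon>0$ fixed. Then $a_n^2=N^{d+2}K_0$, and $a_n=o(N^3)$ because $d\le3$. By Lemma~\ref{l:ms},
\begin{equation}\label{e:tail}
\limsup_{n\to\infty}E\,|a_nD(f_\pm^{\rm high})|^2\lesssim\epsilon .
\end{equation}

For $\phi=O_{\mathcal S}(1)$, completing the square and using the Fourier transform of a Gaussian gives
\[
\int\phi(z)\,e\Big(-N\zeta^\T z-\frac k2z^\T Qz\Big)dz=
\frac{e\{n\zeta^\T Q^{-1}\zeta/(2k)-\sigma\operatorname{sgn}(k)/8\}}{|k|^{d/2}\,|\det Q|^{1/2}}\;
\phi^{(k)}\Big(-\frac{NQ^{-1}\zeta}k\Big).
\]
Here $\sigma=\sigma(\theta)$, and $\phi^{(k)}$ has transform $e\{\tau^\T Q^{-1}\tau/(2k)\}\hat\phi(\tau)$, so that $\phi^{(k)}=\phi+O_{\mathcal S}(1/|k|)$.

The points $x=(k,N\zeta)/K_0$, for $v\in\Z^p$, form a lattice $\Lambda_n$ of covolume one that depends on $\theta$ only through $\gamma$. For $k\ne0$, give $x$ the phase
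\begin{equation}\label{e:phase}
\Phi_n(x)=nv^\T\mu-kb\kappa-K_0\,\frac{x'^\T Q^{-1}x'}{2x_0}.
\end{equation}
Note that $\Phi_n(jx)=j\Phi_n(x)$ for nonzero integers $j$.

By the equidistribution of expanding horospheres (Kleinbock \& Margulis, 1996; Marklof \& Str\"ombergsson, 2010, \S~5), $\Lambda_n$ converges in distribution to $\Lambda$ whenever $\gamma$ is uniform on a box. Applied to smaller boxes, this shows that $(\theta,\Lambda_n)$ converges to $(\theta,\Lambda)$ with independent components. In particular, $\sum_{x\in\Lambda_n\setminus\{0\}}|x|^{-A}=O_p(1)$.

Insert the Gaussian formula in (\ref{e:low}) and pair $v$ with $-v$. This yields
\begin{equation}\label{e:trunc}
a_nD(f_\pm^{\rm low})=\frac1{\pi|\det Q|^{1/2}}\sum_{\substack{x\in\Lambda_n\\ x_0>0}}
\frac{\chi(\epsilon\kappa x_0)}{x_0^{(p+1)/2}}\,w\Big(\frac{Q^{-1}x'}{x_0}\Big)
\sin\Big\{2\pi\Phi_n(x)+\frac{\pi\sigma}4\Big\}+o_p(1).
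\end{equation}
Indeed, only points with $0<x_0\lesssim1/\epsilon$ occur, and the error for each is at most a multiple of
\[
\Big(\frac1{K_0x_0}+\frac{K_0x_0}N\Big)x_0^{-(p+1)/2}\Big(1+\frac{|x'|}{x_0}\Big)^{-A}=o(1)\,|x|^{-A}.
\]

\emph{Step 3: independence of the phases.} By (\ref{e:geom}), the function $\gamma^\T\mu_\lambda-\mu_\psi$ has differential $\mu_\lambda^\T d\gamma-\kappa\,d\psi$. Its Hessian in $\gamma$ is $Q^{-1}$. Hence
\[
\partial Q^{-1}/\partial\psi=-\Xi,\qquad \Xi=\partial^2\kappa/\partial\gamma\,\partial\gamma^\T .
\]
The entries of $\Xi$ are analytic functions on $\Theta$ divided by a power of $\det C$. Suppose that $\Xi$ vanished on a set of positive measure. It would then vanish wherever it is defined. For almost every $\psi$, $\kappa$ would be an affine function of $\gamma$ locally in $\lambda$, and hence for all $\lambda$. This contradicts (\ref{e:indep}), since linear independence is an open condition in $\psi$. So $\Xi\ne0$ almost everywhere.

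Choose a basis matrix $\Gamma\in SL_p(\R)$ for each lattice, measurably and continuously almost everywhere. Let $\Gamma_n$ be that of $\Lambda_n$. Fix pairwise nonparallel primitive vectors $h_1,\dots,h_l\in\Z^p$ and nonzero integers $c_1,\dots,c_l$. Put $x_r=\Gamma_nh_r$ and $\Psi=\sum_rc_r\Phi_n(x_r)$. We show that
\begin{equation}\label{e:weyl}
E\{\phi(\theta,\Gamma_n)\,e(\Psi)\}\to0
\end{equation}
for bounded continuous $\phi$. It suffices to take $\phi$ smooth, with compact support in an open set of full limiting measure on which every $x_{r0}\ne0$. Condition on $\gamma$, which fixes $\Gamma_n$, and integrate over $\psi$.

If $\sum_rc_rh_r\ne0$, the point $\sum_rc_rx_r$ corresponds to a nonzero $v$ with $|\zeta|\lesssim K_0/N\to0$. Hence $k\ne0$ for large $n$. By (\ref{e:dpsi}) and (\ref{e:phase}), $|\partial\Psi/\partial\psi|\gtrsim n|k|$ and $|\partial^2\Psi/\partial\psi^2|\lesssim n|k|$. Integration by parts gives (\ref{e:weyl}).

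If $\sum_rc_rh_r=0$, the first two terms of (\ref{e:phase}) cancel in $\Psi$, and
\[
\frac{\partial\Psi}{\partial\psi}=K_0\sum_rc_r\frac{x_r'^\T\,\Xi\,x_r'}{2x_{r0}},\qquad
\frac{\partial^2\Psi}{\partial\psi^2}=O(K_0).
\]
For $\Xi\ne0$, the sum is a rational function of $\Gamma$ that is not identically zero. To see this, choose $\Gamma$ with $x_{10}=0$, $x_1'^\T\Xi x_1'\ne0$ and $x_{r0}\ne0$ for $r>1$. This is possible because the $h_r$ are pairwise nonparallel, and the sum is unbounded near such a $\Gamma$. We may therefore assume that the sum does not vanish on the support of $\phi$. Integration by parts again gives (\ref{e:weyl}).

By Weyl's criterion, the phases modulo one of the primitive points with $x_0>0$ converge, jointly with $(\theta,\Gamma_n)$, to independent uniform variables $U_x$.

\emph{Step 4: conclusion.} The coefficients in (\ref{e:trunc}), extended by zero to $x_0\le0$, are continuous and rapidly decreasing on $\R^p\setminus\{0\}$. The series thus converges uniformly on compact sets of lattices. Its limit in distribution is obtained on replacing $\Lambda_n$ by $\Lambda$, and $\Phi_n(jx)$ by $jU_x$ for primitive $x$. Given $(\theta,\Lambda)$, the terms of this limit are orthogonal. As in Step 1, their coefficients are square summable even without the factor $\chi(\epsilon\kappa x_0)$, which can therefore be removed as $\epsilon\to0$.

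The main term in (\ref{e:trunc}) is the same for both signs. By Lemma~\ref{l:red} and (\ref{e:tail}), $a_n\Delta_n$ therefore converges, jointly with $\theta$, to
\[
\frac1{\pi|\det Q|^{1/2}}\sum_{\substack{x\in\Lambda\ {\rm primitive}\\ x_0>0}}
x_0^{-(p+1)/2}\,w(Q^{-1}x'/x_0)\,\varrho_\sigma(U_x).
\]
Let $\delta=(\det i_{\lambda\lambda})^{3/2}/|\det C|$. The map $x\mapsto\delta^{-1/p}(x_0,\,i_{\lambda\lambda}^{-1/2}Q^{-1}x')$ has determinant $\pm1$, so it preserves the law of $\Lambda$. It turns the last display into $Z_\sigma$ multiplied by
\[
\pi^{-1}(2\pi)^{-p/2}\big(\kappa\,|\det Q|\det i_{\lambda\lambda}\big)^{-1/2}\delta^{-(p+1)/(2p)}=\varsigma(\theta).\qedhere
\]
\end{proof}

\section*{References}
\begingroup\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep2pt\parsep0pt}
\item \textsc{Bentkus, V. \& G\"otze, F.} (1997). On the lattice point problem for ellipsoids. \textit{Acta Arithmetica} \textbf{80}, 101--125.
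\item \textsc{Benussi, D., Kosmidis, I., Salvan, A. \& Sartori, N.} (2026). Focused median bias reduction. arXiv:2606.28597.
\item \textsc{Bhattacharya, R. N. \& Rao, R. R.} (1976). \textit{Normal Approximation and Asymptotic Expansions}. Wiley, New York.
\item \textsc{Blichfeldt, H. F.} (1921). Notes on geometry of numbers. \textit{Bulletin of the American Mathematical Society} \textbf{27}, 150--153.
\item \textsc{Brown, L. D., Cai, T. T. \& DasGupta, A.} (2002). Confidence intervals for a binomial proportion and asymptotic expansions. \textit{Annals of Statistics} \textbf{30}, 160--201.
\item \textsc{Decrouez, G. \& Hall, P.} (2013). Normal approximation and smoothness for sums of means of lattice-valued random variables. \textit{Bernoulli} \textbf{19}, 1268--1293.
\item \textsc{Dolgopyat, D. \& Fayad, B.} (2014). Deviations of ergodic sums for toral translations I. Convex bodies. \textit{Geometric and Functional Analysis} \textbf{24}, 85--115.
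\item \textsc{Dolgopyat, D. \& Fernando, K.} (2023). An error term in the central limit theorem for sums of discrete random variables. \textit{International Mathematics Research Notices} \textbf{2023}, 18664--18713.
\item \textsc{Esseen, C.-G.} (1945). Fourier analysis of distribution functions. \textit{Acta Mathematica} \textbf{77}, 1--125.
\item \textsc{Firth, D.} (1993). Bias reduction of maximum likelihood estimates. \textit{Biometrika} \textbf{80}, 27--38.
\item \textsc{G\"otze, F.} (2004). Lattice point problems and values of quadratic forms. \textit{Inventiones Mathematicae} \textbf{157}, 195--226.
\item \textsc{Guo, J.} (2012). On lattice points in large convex bodies. \textit{Acta Arithmetica} \textbf{151}, 83--108.
\item \textsc{Hlawka, E.} (1950). \"Uber Integrale auf konvexen K\"orpern I. \textit{Monatshefte f\"ur Mathematik} \textbf{54}, 1--36.
\item \textsc{Iosevich, A., Sawyer, E. \& Seeger, A.} (2002). Mean square discrepancy bounds for the number of lattice points in large convex bodies. \textit{Journal d'Analyse Math\'ematique} \textbf{87}, 209--230.
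\item \textsc{Kendall, D. G.} (1948). On the number of lattice points inside a random oval. \textit{Quarterly Journal of Mathematics} \textbf{19}, 1--26.
\item \textsc{Kenne Pagui, E. C., Salvan, A. \& Sartori, N.} (2017). Median bias reduction of maximum likelihood estimates. \textit{Biometrika} \textbf{104}, 923--938. arXiv:1604.04768.
\item \textsc{Kleinbock, D. Y. \& Margulis, G. A.} (1996). Bounded orbits of nonquasiunipotent flows on homogeneous spaces. \textit{American Mathematical Society Translations, Series 2} \textbf{171}, 141--172.
\item \textsc{Kosmidis, I., Kenne Pagui, E. C. \& Sartori, N.} (2020). Mean and median bias reduction in generalized linear models. \textit{Statistics and Computing} \textbf{30}, 43--59.
\item \textsc{Lloyd, C. J.} (2012). Some non-asymptotic properties of parametric bootstrap P-values in discrete models. \textit{Electronic Journal of Statistics} \textbf{6}, 2449--2462.
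\item \textsc{Marklof, J. \& Str\"ombergsson, A.} (2010). The distribution of free path lengths in the periodic Lorentz gas and related lattice point problems. \textit{Annals of Mathematics} \textbf{172}, 1949--2033.
\item \textsc{Siegel, C. L.} (1945). A mean value theorem in geometry of numbers. \textit{Annals of Mathematics} \textbf{46}, 340--347.
\end{list}
\endgroup

\end{document}
```

Typographical correction: in the display labelled `e:dpsi`, replace `k\kappa` with `k\kappa`. The equation reads $\partial(v^{\mathrm T}\mu)/\partial\psi=k\kappa+O(|\zeta|)$.
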